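# When Unknown Interventions Identify a Stationary Diffusion: Exact Criteria for Two Classes of Saturating Drifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal models based on stationary diffusions are trained by learning the drift jointly with the interventions behind the data. We determine when this problem has a unique solution, for two nonparametric classes of drifts in $d\ge2$ variables with state-independent noise. In the first class, the drift is a stable affine map plus a smooth nonlinearity that decays sufficiently fast at infinity. For almost all shifts, the stationary densities of $d+1$ shifted systems determine the drift, the noise matrix $D$, and the shifts, up to speed and a common offset, if and only if the drift is not of the form $-(D+A)\nabla V$ with $A$ constant and skew-symmetric. Uniqueness holds among all continuously differentiable drifts that satisfy the stationarity equations, and in this sense $d$ densities never suffice. The second class contains sigmoid networks with fixed self-regulation. There, almost any $d^2+d$ unknown shifts identify the system unless it splits into two blocks in an explicit way.

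## 1 Introduction

In perturbation experiments, we rarely know exactly what a perturbation does. A drug or a gene edit has an unknown strength and may have unknown targets. Lorch et al. (2024) model such data as stationary densities of the stochastic differential equations (SDEs)

$$
\mathrm dx_s=\big(f(x_s)+c_k\big)\,\mathrm ds+\sqrt{2D_k}\,\mathrm d\mathbb W_s,\qquad k=1,\dots,N, \tag{1}
$$

and learn the shared drift $f$ together with the intervention parameters. Multiplying $f$, $c_k$, and $D_k$ by one positive constant changes only the speed of the process, so this constant cannot be learned. They leave open how much else several interventional densities determine.

The linear case is discouraging. If the shifts $c_k$ are unknown, no number of them identifies a linear drift, and Zweig et al. (2025) assume known shifts for this reason. We show that linear systems belong to an exceptional family, which we describe exactly within two large classes of drifts.

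**An exact criterion.** Suppose that $f$ is a stable affine map plus a decaying nonlinearity, and that $D_k=D$. The drift may be arbitrary on any bounded region. Generic unknown shifts identify the system up to speed and a common offset precisely when $f$ is not a *skew-gradient* $-(D+A)\nabla V$ (Theorem 3). The criterion covers every drift in the class. Only the shifts are generic.

**Few environments and an unrestricted drift model.** This result needs $d+1$ environments. The competing drifts need not be sparse, stable, or parametric. The noise may also change in an unknown way between environments, provided that $f$ is not a skew-gradient for any of the true noise matrices.

**Networks with feedback.** The nonlinear model of Lorch et al. has sparse mechanisms that saturate without decaying. For a nonparametric class that contains it, and shared noise, we prove a second exact criterion (Theorem 6). With diagonal noise and linearly independent edge effects, it says that the causal graph must be weakly connected.

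Section 2 fixes the setting. Section 3 shows that large shifts turn stationary densities into line integrals of the drift, and transfers this information to shifts of any size. Section 4 gives the identifiability theorems, and Section 5 discusses related work. All results concern exact densities. Full proofs are in Appendix B.

## 2 Background

Throughout, $d\ge2$. We write $Jf$ for the Jacobian with entries $\partial_jf_i$, and $H:\nabla^2u=\sum_{ij}H_{ij}\partial_i\partial_ju$. The symmetric part of a matrix $T$ is $\operatorname{sym}T$. "Almost all" refers to Lebesgue measure.

**Stationary diffusions.** The true drift always has the form

$$
f(x)=Bx+g(x), \tag{2}
$$

where the eigenvalues of $B$ have negative real parts, and $g$ is smooth and bounded with bounded derivatives of all orders. Given a positive definite $D$ and a shift $c$, the SDE (1) has a unique stationary density $\mu_c$, which is smooth and positive. We define $\Sigma$ and $M$ by

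$$
B\Sigma+\Sigma B^\top+2D=0,\qquad M=-B\Sigma .
$$

Then $\operatorname{sym}M=D$, so $M$ is invertible. If $g=0$, then $\mu_c$ is the Gaussian density $\gamma_c$ with mean $m=-B^{-1}c$ and covariance $\Sigma$. In general, we write $\rho_c=\mu_c/\gamma_c$. For environment $k$, we use the symbols $\mu_k$, $\Sigma_k$, and $M_k$.

**Saturation.** We say that $g$ *saturates* on a nonempty open cone $\Gamma\subseteq\mathbb R^d\setminus\{0\}$ if there are a vector $g_\infty$ and an exponent $\beta>2$ such that $g-g_\infty$ and each of its derivatives are $O(|x|^{-\beta})$ on $\Gamma$. We call $g$ *localized* if it saturates on $\mathbb R^d\setminus\{0\}$. Absorbing $g_\infty$ into the shifts preserves null sets, so we take $g_\infty=0$ from now on.

**Identifiability.** A *model* consists of any drift $\tilde f\in C^1(\mathbb R^d,\mathbb R^d)$, shifts $\tilde c_k$, and constant positive definite matrices $\tilde D_k$. It *fits* the data if it satisfies the stationary Fokker–Planck equations

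$$
\tilde D_k:\nabla^2\mu_k=\nabla\cdot\big((\tilde f+\tilde c_k)\mu_k\big),\qquad k=1,\dots,N. \tag{3}
$$

Every model with stationary densities $\mu_k$ fits. The system is *identified up to speed* if every fitting model has the form

$$
\tilde f=\kappa f+b,\qquad \tilde c_k=\kappa c_k-b,\qquad \tilde D_k=\kappa D_k \tag{4}
$$

with $\kappa>0$ and $b\in\mathbb R^d$. The offset $b$ only reflects that no environment has been declared the unperturbed one.

## 3 Stationary Densities under Large Shifts

Equation (3) is linear in the model, so identifiability is a question about the rank of a linear system. The difficulty is that the coefficients of this system are stationary densities, which have no closed form. We compute them in a limit.

### 3.1 The Ray Limit

A large shift moves the bulk of the density far away. To visit a fixed point $x$, the process must make a rare excursion, which is fast and almost straight near $x$. The density at $x$ therefore records the nonlinearity along a ray. For $p\ne0$, put

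$$
v=M^\top p,\qquad \psi_p(x)=-\int_0^\infty p\cdot g(x+rv)\,\mathrm dr .
$$

**Lemma 1.** *Assume either that $g$ is localized and $p\neq0$, or that $B=-I$, $D=I$, and $g$ saturates on a cone containing $p$. Then $\log\rho_{tMp}\to\psi_p$ in $C^3$ on compact sets as $t\to\infty$.*

The proof uses a Feynman–Kac formula for $\rho_c$. Paths that leave a tube around the typical excursion are too rare to contribute, even though their weights can be exponentially large.

### 3.2 Eliminating the Drift

Take $N=d+1$ and affinely independent vectors $p_1,\dots,p_{d+1}$, where $p_k$ satisfies the assumptions of Lemma 1 for $D=D_k$. Let $v_k$ and $\psi_k$ be the corresponding vectors and functions. Define the weights $\alpha_k$ and the functions $u_k$ by

$$
\sum_k\alpha_kp_k=0,\qquad \sum_k\alpha_k=1,\qquad u_k(x)=\exp\big(-\tfrac12x^\top\Sigma_k^{-1}x+\psi_k(x)\big).
$$

We can eliminate $\tilde f$ from the $d+1$ equations (3). In the limit of Lemma 1, the remaining equation is

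$$
\sum_{k=1}^{d+1}\alpha_k\Big(\frac{H_k:\nabla^2u_k+w_k\cdot\nabla u_k}{u_k}+z_k\Big)=0\quad\text{on }\mathbb R^d. \tag{5}
$$

Its unknowns are symmetric matrices $H_k$, vectors $w_k$, and scalars $z_k$.

**Lemma 2.** *Let $n$ be the dimension of the solution space of (5), and let $\mathcal C\subseteq(\mathbb R^d)^{d+1}$ be a linear subspace containing $(M_kp_k)_k$. For almost all $(c_k)_k\in\mathcal C$, the solutions $(\tilde f,\tilde c_k,\tilde D_k)$ of (3) with $\tilde f\in C^1$ and symmetric $\tilde D_k$ form a linear space of dimension at most $n$. The same holds if both $\tilde D_k$ and $H_k$ are required to be independent of $k$.*

The minors of the linear system are real-analytic in the shifts. A minor that is nonzero for large shifts is therefore nonzero for almost all shifts. In particular, the shifts in the actual experiment may be small.

## 4 Identifiability from Unknown Interventions

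### 4.1 Localized Nonlinearities

We call $f$ a *skew-gradient for $D$* if

$$
f=-(D+A)\nabla V
$$

for a function $V$ and a constant skew-symmetric matrix $A$. This includes all reversible diffusions. It also includes all stable linear drifts, because $Bx=-M\Sigma^{-1}x$.

**Theorem 3.** *Let $f$ have the form (2) with $g$ localized.*

*(a) Let $D_1,\dots,D_{d+1}$ be positive definite, and suppose that $f$ is not a skew-gradient for any of them. For almost all $(c_1,\dots,c_{d+1})$, the system is identified up to speed.*

*(b) Suppose that $D_k=D$ for all $k$ and that $f$ is a skew-gradient for $D$. Then no collection of shifts identifies the system up to speed. For every matrix $\tilde M$ with positive definite symmetric part, the model*

$$
\tilde f=\tilde MM^{-1}f,\qquad \tilde c_k=\tilde MM^{-1}c_k,\qquad \tilde D_k=\operatorname{sym}\tilde M
$$

*has the same stationary densities.*

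For pure shift interventions, the two cases are exhaustive: either $d+1$ generic environments suffice, or infinitely many do not.

To see where the criterion comes from, follow $\psi_p$ to infinity in the direction $-v$. It converges to $-X_p$, where

$$
X_p(x)=\int_{-\infty}^{\infty}p\cdot g(x+rv)\,\mathrm dr
$$

is the line integral of the vector field $M^{-1}g$. All these integrals vanish exactly when $M^{-1}g$ is a gradient. Otherwise the nonlinearity casts a shadow. The shadows of different environments point in different directions, so they cannot cancel in (5).

**Example.** In the plane, let $D=I$ and $f(x)=-x+\omega(|x|^2)(-x_2,x_1)$. The unperturbed density is standard Gaussian for every $\omega$. If $\omega$ is constant, unknown shifts never reveal the rotation. If $\omega$ is smooth, nonzero, and compactly supported on $[0,\infty)$, almost any three unknown shifts identify it.

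The proof also covers designs in which all but one of the interventions have a single target. The learner does not need to know the targets.

**Corollary 4.** *Let $f=-x+g$ with $g$ localized and $g_\infty=0$, and let all $D_k$ be diagonal. Suppose that $\int_{\mathbb R}g_j(x+re_j)\,\mathrm dr\not\equiv0$ for each $j$. Take $c_j=\delta_je_j$ for $j\le d$. For almost all $(\delta_1,\dots,\delta_d,c_{d+1})$, the system is identified up to speed.*

The number $d+1$ cannot be lowered.

**Proposition 5.** *If $N\le d$, no system of the form (1)–(2) is identified up to speed. If $N\le d-1$, the competing drift can be chosen to agree with $f$ outside a compact set.*

For $N=d$, the competing model that we construct satisfies (3), but its paths may explode. If one admits only Lipschitz models, our lower bound is therefore $d$ environments rather than $d+1$.

### 4.2 Networks with Fixed Self-Regulation

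A nonzero localized mechanism depends on all variables, so sparse nonlinear systems need a separate result. Consider

$$
f(x)=-x+g(x),\qquad \nabla\cdot g=0,\qquad g\text{ saturates on some cone}, \tag{6}
$$

with $g$ as in (2). The divergence vanishes whenever no $g_j$ depends on its own variable $x_j$.

This class contains the multilayer perceptron model of Lorch et al. (2024, Appendix D) for all values of its weights. Its sigmoids converge exponentially on a cone around any direction that is not orthogonal to a nonzero input weight vector. The class also contains the repressilator simulated by Schwank and Drton (2026b).

We say that $(f,D)$ *splits* if some projection $\Pi=\Pi^2\notin\{0,I\}$ satisfies

$$
\Pi\,Jg(x)=Jg(x)\,\Pi,\qquad Jg(x)\,(\Pi D-D\Pi^\top)=0\qquad\text{for all }x. \tag{7}
$$

In suitable linear coordinates, the variables then form two blocks, and neither enters the drift of the other. In addition, the noise of the inputs to each block's nonlinearity is uncorrelated with the noise of the other block.

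**Theorem 6.** *Let $f$ satisfy (6). Suppose that the noise is shared across environments, both in the true system and in the competing models.*

*(a) If $(f,D)$ does not split and $N\ge d^2+d$, then for almost all $(c_1,\dots,c_N)$ the system is identified up to speed.*

*(b) If $(f,D)$ splits, then no collection of shifts identifies the system up to speed.*

The two blocks need not be independent. For example, the system with edges $x_1\to x_2$ and $x_3\to x_4$ still splits if the noises of $x_2$ and $x_4$, and no others, are correlated.

For diagonal noise, the criterion can be read from the causal graph. This graph has an edge $i\to j$ if $\partial_ig_j\not\equiv0$, and it may contain cycles of any length.

**Corollary 7.** *In Theorem 6, let $D$ be diagonal, and let the functions $\partial_ig_j$, indexed by the edges, be linearly independent. Then almost all choices of $d^2+d$ shifts identify the system up to speed if and only if the causal graph is weakly connected.*

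### 4.3 Consequences for Learning

**Joint training is well posed.** Suppose that a $C^1$ drift is square-integrable under each $\mu_k$. If its population kernel deviation from stationarity vanishes in each environment, for a Matérn kernel with $\nu>2$, then the model satisfies (3). This follows because the kernel's Hilbert space contains $C_c^\infty$ (Lorch et al., 2024, Appendix B). Under Theorem 3(a) or 6(a), every such model has the form (4).

**Unseen interventions.** Suppose that (4) holds, and consider any further environment with shift $c$, noise matrix $D'$, and density $\mu$. The model reproduces it with the parameters $(\kappa c-b,\kappa D')$. No other parameters fit, since $H:\nabla^2\mu=w\cdot\nabla\mu$ with symmetric $H$ forces $H=0$ and $w=0$, as the Fourier transform shows near the origin. Declaring an observational environment to have zero shift therefore fixes $b=0$. The targets of every further shift can then be read off, whether or not that shift is generic.

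## 5 Related Work

**Identifiability of stationary diffusions.** The invariance to speed goes back at least to Hansen and Scheinkman (1995). Dettling et al. (2023) identify sparse linear drifts from one density. Schwank and Drton (2026a,b) obtain nonparametric results for acyclic graphs and, under a concavity condition, for graphs without two-cycles. These results assume a known graph and known noise.

For interventional data, Salehkaleybar (2026) studies linear systems. Zweig et al. (2025) treat low-rank linear drifts and two-layer networks in the small-noise limit, with known shifts. Their low-rank assumptions can reduce the number of interventions below $d$. See also Inglese (1997) and Botvinick-Greenhouse and Yang (2026) on recovering vector fields from several densities, and Wang et al. (2026) on latent SDEs observed through their paths. We know of no earlier necessary and sufficient condition for a nonparametric class of stationary diffusions with unknown interventions.

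**Inverse problems.** Three of our ideas have precedents. Bal and Uhlmann (2013) recover the coefficients of elliptic equations pointwise from several solutions. Alberti (2015) obtains nondegeneracy conditions by analytic continuation in a frequency parameter. Line integrals of the coefficients appear in high-energy inverse scattering (Enss and Weder, 1995), where magnetic potentials are recovered up to gradients (Arians, 1997). Here, the size of an intervention plays the role of the energy.

**Nonreversible sampling.** Skew-gradient drifts are a standard way to change the dynamics of a sampler without changing its target (Hwang et al., 1993; Ma et al., 2015). Theorem 3(b) is a direct use of this construction. Our contribution is the converse: among localized drifts, it is the only obstruction to identification from generic shifts.

## 6 Conclusion

For two nonparametric classes of drifts, we characterized exactly when stationary densities under unknown shifts determine a diffusion up to speed. Outside explicit exceptional families, the densities reveal both the dynamics and the interventions. We did not classify all bounded nonlinearities, treat state-dependent noise, or prove finite-sample rates, and the count $d^2+d$ in Theorem 6 may not be optimal.

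## Appendix A: Additional Background

We use the following standard facts.

1. A drift of the form (2) has a quadratic Lyapunov function. Hence $\mu_c$ is the only probability density that solves its Fokker–Planck equation (Bogachev et al., 2015, Chapter 4). The transition operators converge exponentially to $h\mapsto\mu_c(h)\mathbf 1$, in operator norm on the space $\mathcal B$ of measurable functions with finite norm $\sup|h|/(1+|x|^2)$ (Meyn and Tweedie, 1993).
2. In a holomorphic family of bounded operators, an isolated simple eigenvalue has a locally holomorphic spectral projection of rank one (Kato, 1976, Chapter VII).
3. A distributional solution of a homogeneous elliptic equation with smooth coefficients on the unit ball is smooth and satisfies $|\nabla^nu(0)|\le C_n\|u\|_{L^1}$. The constant depends only on the dimension, the ellipticity, and bounds on the coefficients and their derivatives.
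4. A nonzero real-analytic function on a Euclidean space vanishes only on a null set. The Radon transform is injective on $L^1(\mathbb R^2)$.

**Lemma 8.** *Let $f$ have the form (2), and fix $D$ and $n\ge0$.*

*(i) We have $|\nabla^n\rho_c(x)|\le Ce^{C|x-m|}$, with $C$ independent of $x$ and $c$.*

*(ii) For each $x$, the map $c\mapsto\nabla^n\mu_c(x)$ is real-analytic.*

*Proof.* (i) The stationary process satisfies

$$
x_0-m=G+\int_0^\infty e^{Bs}g(x_{-s})\,\mathrm ds,\qquad G\sim\mathcal N(0,\Sigma). \tag{8}
$$

The integral is bounded uniformly in $c$. Hence the unit ball around $x$ has mass at most $C\gamma_c(x)e^{C|x-m|}$. Rescale the ball of radius $r=(1+|x-m|)^{-1}$ around $x$ to the unit ball. The rescaled Fokker–Planck equation has uniformly bounded coefficients and derivatives. Fact 3 gives $|\nabla^n\mu_c(x)|\le Cr^{-d-n}\gamma_c(x)e^{C|x-m|}$, and the product rule gives (i).

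(ii) Fix $c$, and let $x_s$ solve the SDE with this shift. For $z\in\mathbb C^d$ and $\zeta=(2D)^{-1/2}z$, define

$$
P_zh(x)=\mathbb E_x\big[h(x_1)\exp(\zeta\cdot\mathbb W_1-\tfrac12\zeta\cdot\zeta)\big].
$$

By Cauchy–Schwarz, this is a holomorphic family of bounded operators on $\mathcal B$. For real $z$, Girsanov's theorem identifies $P_z$ with the time-one transition operator for the shift $c+z$. Facts 1 and 2 therefore extend $z\mapsto\mu_{c+z}$ to a holomorphic family of bounded functionals on $\mathcal B$ near $z=0$.

By the identity theorem, these functionals solve the Fokker–Planck equation with complex shift in the sense of distributions. By Fact 3, their restrictions to test functions have smooth densities, whose derivatives are locally bounded uniformly in $z$. Each derivative at $x$ is a uniform limit of its mollifications, and is therefore holomorphic in $z$. ∎

## Appendix B: Proofs

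### B.1 Proof of Lemma 1

The statement is invariant under linear changes of coordinates, so assume $\Sigma=I$. Then $B=-M$, $m=tp$, and $\|e^{-M^\top s}\|\le e^{-as}$ for some $a>0$. Since $M\nabla\mu_c-(f+c)\mu_c=\gamma_c(M\nabla\rho_c-g\rho_c)$ is divergence-free, $\rho=\rho_{tMp}$ solves

$$
D:\nabla^2\rho+\big(M^\top(m-x)-g\big)\cdot\nabla\rho=q\rho,\qquad q=(m-x)\cdot g+\nabla\cdot g .
$$

Let $Y_s$ be the diffusion generated by the left-hand side, started at a point $x$ in a fixed ball $K$. Then

$$
Y_s=t\,y(s)+N_s+e^{-M^\top s}x-\int_0^se^{-M^\top(s-r)}g(Y_r)\,\mathrm dr, \tag{9}
$$

where $y(s)=(I-e^{-M^\top s})p$ and $N_s=\int_0^se^{-M^\top(s-r)}\sqrt{2D}\,\mathrm d\mathbb W_r$. The Gaussian vector $N_s$ has covariance at most $I$. With $W_s^*=\max_{r\le s}|\mathbb W_r|$, integration by parts in $N_s$ gives

$$
|Y_s-t\,y(s)|\le C_1(1+W_s^*). \tag{10}
$$

Take $t$ large, put $\tau=(\log t)^2$, and define

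$$
Z(x)=\rho(Y_\tau)\exp\Big(-\int_0^\tau q(Y_s)\,\mathrm ds\Big).
$$

**A bound on all paths.** By (10), $|Y_s-m|\le C(te^{-as}+1+W_\tau^*)$ for $s\le\tau$. By Gronwall's inequality, the derivatives of $x\mapsto Y_s$ of orders one to four are at most $Ce^{C\tau}$. Together with Lemma 8(i), this gives

$$
\|Z\|_{C^4(K)}\le\exp\big(C(t+\tau W_\tau^*)\big).
$$

The right-hand side has $L^2$ norm at most $e^{C(t+\tau^3)}\le e^{C_0t}$. It also dominates the local martingale $\rho(Y_s)\exp(-\int_0^sq(Y_r)\,\mathrm dr)$ on $[0,\tau]$. Hence $\rho(x)=\mathbb EZ(x)$, and we may differentiate four times under the expectation.

**Typical paths.** Write $s\wedge1=\min(s,1)$. In both cases of the lemma, the closure of $\{y(s)/(s\wedge1):s>0\}$ is a compact subset of $\Gamma$. Indeed, the curve tends to $v$ as $s\to0$ and to $p$ as $s\to\infty$, and it never vanishes. In the second case, it lies on the ray through $p$.

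Choose $\epsilon>0$ such that the ball of radius $3C_1\epsilon(s\wedge1)$ around $y(s)$ lies in $\Gamma$ for all $s>0$. Consider the event

$$
\mathcal G=\{|\mathbb W_s|\le R+\epsilon t(s\wedge1)\text{ for all }s\le\tau\}.
$$

The exponential martingale inequality, applied to each coordinate, gives

$$
\mathbb P(\mathcal G^c)\le2d\,e^{-2R\epsilon t/d}+2d\,e^{-\epsilon^2t^2/(2d\tau)} .
$$

Fix $R$ so large that $e^{C_0t}\,\mathbb P(\mathcal G^c)^{1/2}\to0$. Then the contribution of $\mathcal G^c$ to $\rho$ tends to zero in $C^4(K)$.

On $\mathcal G$, as soon as $\epsilon t(s\wedge1)\ge1+R$, inequality (10) gives $Y_s\in\Gamma$ and $|Y_s|\ge C_1\epsilon t(s\wedge1)$. With $\omega(s)=(1+t(s\wedge1))^{-\beta}$, we obtain for each $n$ and all $s\le\tau$

$$
|\nabla^ng(Y_s)|\le C\omega(s),\qquad|\nabla^nq(Y_s)|\le Ct\,\omega(s),\qquad\int_0^\tau t\,\omega(s)\,\mathrm ds\le C .
$$

Differentiating (9) and applying Gronwall's inequality now bounds the derivatives of $x\mapsto Y_s$ of orders one to four by a constant. Since $|Y_\tau-m|\le C+|N_\tau|$, we have $\|Z\|_{C^4(K)}\le Ce^{C|N_\tau|}$ on $\mathcal G$. Thus $\rho$ is bounded in $C^4(K)$, and the variables $Z(x)\mathbf 1_{\mathcal G}$ are uniformly integrable.

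**The limit.** By (9), $Y_{r/t}\to x+rv$ almost surely for every $r$. Substitute $s=r/t$ in the integral over $[0,1]$. On $\mathcal G$, the new integrand is bounded by $C(1+r)^{-\beta}$, and the integral over $[1,\tau]$ is $O(\tau t^{1-\beta})$. Dominated convergence gives

$$
\mathbf 1_{\mathcal G}\Big(\int_0^\tau q(Y_s)\,\mathrm ds+\psi_p(x)\Big)\to0 .
$$

Next, $g(m+\cdot)\to0$ locally uniformly. By (8), $\mu_c(m+\cdot)$ converges weakly to $\mathcal N(0,I)$. Lemma 8(i) gives equicontinuity, so $\rho(m+\cdot)\to1$ locally uniformly. Hence $\rho(Y_\tau)\to1$ in probability.

We conclude that $\rho(x)\to e^{\psi_p(x)}$. The $C^4$ bound upgrades this to convergence in $C^3(K)$. ∎

### B.2 Proof of Lemma 2

Let $\theta=(\tilde D_k,\tilde c_k)_k$, which ranges over a finite-dimensional linear space $\Theta$. Let $S(x)$ be the square matrix with rows $(\nabla\log\mu_k(x)^\top,1)$. Define the vector $h(x)\in\mathbb R^{d+1}$ by

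$$
h_k=\frac{\tilde D_k:\nabla^2\mu_k-\tilde c_k\cdot\nabla\mu_k}{\mu_k}.
$$

Equation (3) says that $h=S\,(\tilde f,\nabla\cdot\tilde f)$. Wherever $S$ is invertible, $\theta$ therefore determines $\tilde f$, and

$$
\mathcal Rh:=(S^{-1}h)_{d+1}-\sum_{i=1}^d\partial_i(S^{-1}h)_i=0. \tag{11}
$$

Take $c_k=tM_kp_k$. By Lemma 1, $\mu_k$ is proportional to $e^{tp_k\cdot x}u_{k,t}$, where $u_{k,t}\to u_k$ locally in $C^3$. Then

$$
h_k=\frac{H_k:\nabla^2u_{k,t}+w_k\cdot\nabla u_{k,t}}{u_{k,t}}+z_k, \tag{12}
$$

where

$$
H_k=\tilde D_k,\qquad w_k=2t\tilde D_kp_k-\tilde c_k,\qquad z_k=t\,p_k\cdot w_k-t^2p_k^\top\tilde D_kp_k. \tag{13}
$$

For each $t$, the map from $\theta$ to $\eta=(H_k,w_k,z_k)_k$ is linear and injective. We now treat $\eta$ as a free parameter in (12).

Write $S=S_t\operatorname{diag}(t,\dots,t,1)$. The matrices $S_t$ converge locally in $C^1$ to the constant matrix with rows $(p_k^\top,1)$. This matrix is invertible, and the last row of its inverse is $(\alpha_k)_k$. For fixed $\eta$ and $x$, the quantity

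$$
\mathcal Rh=(S_t^{-1}h)_{d+1}-\frac1t\sum_{i=1}^d\partial_i(S_t^{-1}h)_i
$$

therefore converges to the left-hand side of (5).

Choose finitely many points $x_l$ at which (5) already cuts out its $n$-dimensional solution space. Rank is lower semicontinuous. For large $t$, the equations $\mathcal Rh(x_l)=0$ thus have a solution space of dimension at most $n$ in $\eta$, and hence also in $\theta$.

For general shifts, consider the linear map

$$
\theta\mapsto\big((\det S(x_l))^2\,\mathcal Rh(x_l)\big)_l .
$$

The factor $(\det S)^2$ clears the denominators, so the entries of this map are real-analytic in the shifts by Lemma 8(ii). Its rank is at least $\dim\Theta-n$ at one point of $\mathcal C$, and hence at almost every point of $\mathcal C$.

For each fixed $x$, the analytic function $\det S(x)$ is also nonzero for large $t$. For almost all shifts in $\mathcal C$, it is therefore nonzero at every $x_l$ and at every rational point. For these shifts, (11) confines $\theta$ to a space of dimension at most $n$, and $\theta$ determines the continuous function $\tilde f$.

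The argument is unchanged if $\tilde D_k$ and $H_k$ are independent of $k$. ∎

### B.3 Proof of Theorem 3 and Corollary 4

**Part (b).** Let $f=-(D+A)\nabla V$. Letting $x\to\infty$ in the Jacobian shows that $-(D+A)^{-1}B$ is symmetric. Its inverse solves the equation that defines $\Sigma$, so $D+A=M$.

The function $\exp(-V+x\cdot M^{-1}c)$ is integrable and satisfies $M\nabla\mu=(f+c)\mu$. It is therefore proportional to $\mu_c$. Multiplying this identity by $\tilde MM^{-1}$ and taking the divergence gives (3) for the stated model. The linear part $-\tilde M\Sigma^{-1}$ of this model is stable by Lyapunov's criterion, so Fact 1 shows that it has the same stationary densities. It has the form (4) only if $\tilde M$ is a multiple of $M$.

**Part (a), choice of directions.** Fix $k$ and put $a=M_k^{-1}g$, so that $p\cdot g=v\cdot a$. Suppose that $X_p\equiv0$ for all $p\ne0$. Then the line integral of $a$ vanishes on every line.

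Restrict to an affine plane, and differentiate these integrals in the direction normal to the line within that plane. We find that the Radon transform of the planar curl of $a$ vanishes. This curl is integrable because $\beta>2$, so it is zero. Thus $a$ is a gradient, and so is $M_k^{-1}f=-\Sigma_k^{-1}x+a$. This contradicts the assumption.

For each $k$, the set of $p$ with $X_p\not\equiv0$ is therefore nonempty, and it is open. Choose $p_k$ in this set such that:

- the $p_k$ are affinely independent;
- any $d$ of them are linearly independent;
- the vectors $v_k=M_k^\top p_k$ are pairwise nonparallel.

These conditions exclude only a null set. They imply that all $\alpha_k$ are nonzero, and that every linear relation among the $p_k$ is a multiple of $\alpha$. We show that the solution space of (5) has dimension at most $d+1$.

**Away from the shadows.** The term in parentheses in (5) equals $Q_k+e^{-\psi_k}\mathcal K_ke^{\psi_k}$, where

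$$
\begin{aligned}
Q_k(x)&=x^\top\Sigma_k^{-1}H_k\Sigma_k^{-1}x-\operatorname{tr}(H_k\Sigma_k^{-1})-w_k\cdot\Sigma_k^{-1}x+z_k,\\
\mathcal K_k&=H_k:\nabla^2+(w_k-2H_k\Sigma_k^{-1}x)\cdot\nabla .
\end{aligned}
$$

Consider a ray $x+r\xi$ whose direction $\xi\neq0$ is not a negative multiple of $v_k$. Along it, $\psi_k$ and its derivatives are $O(r^{1-\beta})$. Hence $e^{-\psi_k}\mathcal K_ke^{\psi_k}=O(r^{2-\beta})\to0$. The polynomial $\sum_k\alpha_kQ_k$ thus tends to zero along almost every ray, so

$$
\sum_k\alpha_kQ_k\equiv0. \tag{14}
$$

**Inside one shadow.** Fix $k$, and follow the ray $x-rv_k$. The terms $e^{-\psi_l}\mathcal K_le^{\psi_l}$ with $l\ne k$ tend to zero. By (5) and (14), so does $\mathcal K_ke^{\psi_k}$.

Along this ray, $\psi_k+X_{p_k}$ and its derivatives are $O(r^{1-\beta})$. With $\varphi=e^{-X_{p_k}}-1$, we obtain $(\mathcal K_k\varphi)(x-rv_k)\to0$. Since $\varphi$ is constant in the direction $v_k$, this expression is affine in $r$. It therefore vanishes identically, and $\mathcal K_k\varphi=0$ on $\mathbb R^d$.

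Use coordinates in which $\Sigma_k=I$, and let $\bar\varphi$ be the convolution of $\varphi$ with $\mathcal N(0,I/2)$. Gaussian integration by parts cancels the second-order term and leaves

$$
(w_k-2H_kx)\cdot\nabla\bar\varphi=0 .
$$

The function $\bar\varphi$ is nonzero, because Gaussian convolution is injective on bounded functions. It tends to zero as the distance from the line $\mathbb Rv_k$ grows.

Let $\xi(s)$ solve $\dot\xi=w_k-2H_k\xi$ with $\bar\varphi(\xi(0))\ne0$. Since $\bar\varphi$ is constant on this orbit, the component of $\xi(s)$ orthogonal to $v_k$ is bounded for $s\in\mathbb R$. Its derivative is a linear combination of real exponentials, because $\dot\xi(s)=e^{-2H_ks}\dot\xi(0)$ and $H_k$ is symmetric. Such a combination has a bounded antiderivative on $\mathbb R$ only if it is zero.

Hence $w_k-2H_kx\in\mathbb Rv_k$ on a nonempty open set. This gives

$$
w_k=\kappa_kv_k,\qquad H_k=\lambda_kv_kv_k^\top
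$$

for scalars $\kappa_k$ and $\lambda_k$. These relations also hold in the original coordinates.

**Conclusion.** We have $\Sigma_k^{-1}v_k=-B^\top p_k$, and $B$ is invertible. The quadratic and linear parts of (14) therefore become

$$
\sum_k\alpha_k\lambda_kp_kp_k^\top=0,\qquad\sum_k\alpha_k\kappa_kp_k=0 .
$$

Since $\alpha$ spans the relations among the $p_k$, both $\lambda_kp_k$ and $\kappa_k$ are independent of $k$. The $p_k$ are pairwise nonparallel, so all $\lambda_k$ vanish. The constant part of (14) then gives $\sum_k\alpha_kz_k=0$.

The solution space of (5) thus has dimension at most $1+d$. By Lemma 2, the same holds for (3) for almost all shifts. The solutions (4), with $\kappa\in\mathbb R$, already form a space of this dimension. Positive definiteness forces $\kappa>0$, which proves (a).

**Corollary 4.** Here $M_k=D_k$. Take $p_j=e_j$ for $j\le d$. Then $v_j$ is a positive multiple of $e_j$, and $X_{p_j}\not\equiv0$ by assumption. Take $p_{d+1}$ generic and close to $e_1$, so that $X_{p_{d+1}}\not\equiv0$ as well. These vectors satisfy the three conditions above. Apply Lemma 2 with $\mathcal C=\mathbb Re_1\times\dots\times\mathbb Re_d\times\mathbb R^d$. ∎

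### B.4 Proof of Proposition 5

Put $r_k=\mu_k/\mu_N$ for $k<N$. Suppose that a smooth field $F\ne0$ satisfies $\nabla\cdot F=0$ and $F\cdot\nabla r_k=0$ for all $k$. Then $f+F/\mu_N$ fits with the true shifts and noise matrices, and this model does not have the form (4).

For smooth functions $y_1,\dots,y_{d-1}$, define $F$ by

$$
F\cdot\xi=\det(\nabla y_1,\dots,\nabla y_{d-1},\xi).
$$

This field is divergence-free and orthogonal to each $\nabla y_i$. If the map $(r_k)_k$ has rank $d-1$ somewhere, take $y_k=r_k$.

Otherwise its maximal rank is at most $d-2$, as is always the case for $N\le d-1$. Near a point of maximal rank, the constant rank theorem gives a chart in which all $r_k$ depend only on the first $d-2$ coordinates. Take these coordinates as $y_1,\dots,y_{d-2}$, and let $y_{d-1}$ be a nonzero bump function supported in the chart. Then $F$ is nonzero and compactly supported. ∎

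### B.5 Proof of Theorem 6

A linear change of coordinates preserves (6) and (7), so assume $D=I$. Then $\Sigma=M=I$, and (7) reads

$$
\Pi\,Jg=Jg\,\Pi=Jg\,\Pi^\top .
$$

**A commutator identity.** Given a smooth field $\tilde f$, a vector $\tilde c$, and a matrix $T$, define the operators

$$
R_i=f_i+c_i-\partial_i,\qquad\tilde R_j=\tilde f_j+\tilde c_j-\sum_lT_{jl}\partial_l .
$$

The currents $F=R\mu_c$ and $\tilde F=\tilde R\mu_c$ are vector fields, and $\nabla\cdot F=0$. The equation $\nabla\cdot\tilde F=0$ is (3) with $\tilde D=\operatorname{sym}T$. Direct computation gives

$$
[R_i,\tilde R_j]=(Jf\,T^\top)_{ij}-(J\tilde f)_{ji},\qquad[\partial_j,R_i]=\partial_jf_i,\qquad[\partial_i,\tilde R_j]=\partial_i\tilde f_j .
$$

Applying $\sum_{ij}\partial_i\partial_j$ to $[R_i,\tilde R_j]\mu_c$ yields

$$
\nabla\cdot\big(R\,(\nabla\cdot\tilde F)\big)+\nabla\cdot\big(Jf\,\tilde F-J\tilde f\,F\big)=\sum_{ij}\partial_i\partial_j\big(\operatorname{sym}(Jf\,T^\top-J\tilde f)_{ij}\,\mu_c\big). \tag{15}
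$$

**Part (b).** Take $T=I+\epsilon\Pi$, with $\epsilon>0$ so small that $\operatorname{sym}T$ is positive definite. Put $\tilde f=Tf$ and $\tilde c=Tc$. Then $\tilde F=TF$, the matrices $Jf$ and $T$ commute, and $Jf\,T^\top-J\tilde f=T-T^\top$ is skew-symmetric.

By (15), $\chi=\nabla\cdot\tilde F$ solves the true Fokker–Planck equation. It is a Schwartz function by Lemma 8(i), and its integral is zero. For $h\in C_c^\infty$, the integral $\int\mathbb E_x[h(x_s)]\,\chi(x)\,\mathrm dx$ is therefore constant in $s$, and it tends to zero by Fact 1. Hence $\chi=0$.

The model $(Tf,Tc,\operatorname{sym}T)$ thus has the stationary density $\mu_c$ for every $c$. It does not have the form (4), since $T$ is not scalar.

**Part (a).** Shrink $\Gamma$ to a convex cone in which all inner products are nonnegative. For $p\in\Gamma$, the function $\psi_p$ and its derivatives are $O(|x|^{1-\beta})$ on $\Gamma$ and $O(1+|x|)$ everywhere. Moreover, $p\cdot\nabla\psi_p=p\cdot g$.

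Let $\mathcal M_\infty$ be the linear space of pairs $(\tilde f,\tilde D)$, with $\tilde f\in C^1$ and $\tilde D$ symmetric, such that every $\mu_c$ satisfies (3) for some shift $\tilde c(c)$. Steps 1–4 show that every such pair equals $(\kappa f+b,\kappa I)$. Step 5 passes to finitely many shifts.

*Step 1: the linear part of the model.* Take $c=tp$ with $p\in\Gamma$. Write (3) using (12) and (13), and divide by $t$. The constant $1$ and the components of $\nabla\psi_p-x$ are linearly independent, by their behavior on $\Gamma$. Lemma 1 therefore shows that $(w,z)/t$ converges to a pair $(w_p,z_p)$ with

$$
p\cdot\tilde f=w_p\cdot(\nabla\psi_p-x)+z_p .
$$

Letting $x\to\infty$ in $\Gamma$ shows that $w_p$ and $z_p$ are linear in $p$. Write $w_p=T^\top p$ and $z_p=p\cdot b$. Moving $b$ from the drift to the shifts, we may assume $b=0$.

Since $z=O(t)$, the last identity in (13) gives $\tilde D=\operatorname{sym}T$. With $\tilde g=\tilde f+Tx$, we obtain

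$$
p\cdot\tilde g=p\cdot T\nabla\psi_p\qquad(p\in\Gamma). \tag{16}
$$

In particular, $\tilde g$ is smooth and grows at most linearly. Applying $p\cdot\nabla$ to (16) gives

$$
\operatorname{sym}(J\tilde g-Jg\,T^\top)=0. \tag{17}
$$

*Step 2: separation of variables.* Equation (17) and $\nabla\cdot g=0$ form a constant-coefficient system for the tempered distribution $(g,\tilde g)$. At a real frequency $\xi$, the kernel of its symbol consists of the pairs $(a,\tilde a)\in\mathbb C^{2d}$ with

$$
(p\cdot\xi)(p\cdot\tilde a)=(p\cdot T\xi)(p\cdot a)\ \text{ for all }p,\qquad\xi\cdot a=0 .
$$

If $\xi$ and $T\xi$ are linearly independent, unique factorization makes $a$ a multiple of $\xi$, so $a=\tilde a=0$. The symbol then has a smooth left inverse near $\xi$. Hence $\hat g$ is supported in the union of $\{0\}$ and the real eigenspaces $E_\lambda$ of $T$.

Let $x_\lambda$ be the orthogonal projection of $x$ onto $E_\lambda$. These projections can be varied independently, since the eigenspaces are linearly independent. Let $\Delta_a$ be the difference operator with step $a$. Take $a$ orthogonal to all $E_\nu$ with $\nu\ne\lambda$, and take $a'$ orthogonal to $E_\lambda$. The multiplier of $\Delta_a\Delta_{a'}$ vanishes on the support of $\hat g$.

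A distribution of finite order is annihilated by a smooth function that vanishes to that order on its support (Hörmander, 1990, Theorem 2.3.3). So a power of $\Delta_a\Delta_{a'}$ annihilates $g$. A bounded sequence with vanishing higher differences is constant, which gives $\Delta_a\Delta_{a'}g=0$. In the same way, $\Delta_ag=0$ if $a$ is orthogonal to all eigenspaces. Therefore

$$
g=\sum_\lambda g_\lambda,\qquad g_\lambda\text{ bounded and dependent only on }x_\lambda .
$$

The rows of $Jg_\lambda$ are the $E_\lambda$-components of the rows of $Jg$. They and their derivatives are thus $O(|x|^{-\beta})$ on $\Gamma$. We may choose the additive constants so that $g_\lambda=O(|x|^{1-\beta})$ there.

Define $\psi_{p,\lambda}$ by using $g_\lambda$ in place of $g$. Then $\nabla\psi_{p,\lambda}\in E_\lambda$ and $p\cdot\nabla\psi_{p,\lambda}=p\cdot g_\lambda$. Equation (16) becomes $\tilde g=\sum_\lambda\lambda g_\lambda$.

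*Step 3: the limit of the currents.* Testing both Fokker–Planck equations against linear functions gives $\tilde c-Tc=\mathbb E_{\mu_c}[Tg-\tilde g]$. By (8), this tends to zero for $c=tp$. Lemma 1 now gives, locally in $C^1$,

$$
\frac F{\mu_c}\to\sum_\lambda j_\lambda,\qquad\frac{\tilde F}{\mu_c}\to\sum_\lambda\lambda j_\lambda,\qquad j_\lambda:=g_\lambda-\nabla\psi_{p,\lambda}.
$$

By (15) and (17), $\nabla\cdot(Jf\,\tilde F-J\tilde f\,F)=0$. Dividing by $t\mu_c$ and passing to the limit yields

$$
\sum_\lambda p^\top(T-\lambda I)g_\lambda+\sum_{\lambda,\nu}(\lambda-\nu)\,p^\top Jg_\nu\,j_\lambda=0. \tag{18}
$$

We can remove all terms that contain a given index $\nu$ by setting $x_\nu=rp_\nu$ and letting $r\to\infty$. Keeping a single index gives $(T-\lambda I)g_\lambda=0$, so $g_\lambda$ takes values in $E_\lambda$. It follows that $j_\lambda$ depends on $p$ only through $p_\lambda$, and is unchanged when $p_\lambda$ is multiplied by a positive number.

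Keeping two indices $\lambda\ne\nu$ in (18) gives

$$
p_\nu^\top Jg_\nu\,j_\lambda=p_\lambda^\top Jg_\lambda\,j_\nu .
$$

Rescale $p_\nu$ slightly while holding $p_\lambda$ fixed, which is possible within $\Gamma$. Only the left-hand side is rescaled, so both sides vanish. Varying $p_\nu$ gives $Jg_\nu(x')\,j_\lambda(x)=0$ for all $x$ and $x'$.

*Step 4: the splitting.* Let $a$ be a row of $Jg_\nu(x')$, and let $\lambda\ne\nu$. Then $a\cdot j_\lambda\equiv0$. Since $(p\cdot\nabla)j_\lambda=(Jg_\lambda-Jg_\lambda^\top)p$ for all $p\in\Gamma$, we obtain

$$
\nabla(a\cdot g_\lambda)=(a\cdot\nabla)g_\lambda .
$$

The functions $\nabla\cdot g_\lambda$ depend on separate variables and sum to zero, so each is constant. Taking the divergence shows that the bounded function $a\cdot g_\lambda$ is harmonic, and hence constant. Thus $Jg_\lambda^\top a=Jg_\lambda a=0$.

Let $U_\lambda\subseteq E_\lambda$ be the span of all rows and columns of the matrices $Jg_\lambda(x)$. We have shown that $Jg_\nu$ vanishes on $U_\lambda$ for $\nu\ne\lambda$.

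If $\sum_\lambda U_\lambda\ne\mathbb R^d$, the orthogonal projection onto a line perpendicular to this sum satisfies (7), which is excluded. Hence $U_\lambda=E_\lambda$, and $T$ is diagonalizable over $\mathbb R$. Its spectral projections satisfy

$$
\Pi_\lambda\,Jg=Jg\,\Pi_\lambda=Jg\,\Pi_\lambda^\top=Jg_\lambda .
$$

Since the system does not split, $T=\kappa I$. Therefore $\tilde f=\kappa f$ and $\tilde D=\kappa I$. Restoring $b$, we find that $\mathcal M_\infty=\{(\kappa f+b,\kappa I)\}$, a space of dimension $d+1$.

*Step 5: finitely many shifts.* Let $\mathcal M_N\supseteq\mathcal M_\infty$ be the space of pairs $(\tilde f,\tilde D)$ that satisfy (3), for some shifts, in the first $N$ environments.

Choose affinely independent $p_1,\dots,p_{d+1}\in\Gamma$, and consider (5) with $H_k=H$. Letting $x\to\infty$ in $\Gamma$ gives (14). Since $\sum_k\alpha_k=1$, this yields

$$
H=0,\qquad\sum_k\alpha_kw_k=0,\qquad\sum_k\alpha_kz_k=0 .
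$$

By Lemma 2, $\dim\mathcal M_{d+1}\le d^2+d$ for almost all shifts.

Fix a pair $(\tilde f,\tilde D)\notin\mathcal M_\infty$. The derivatives $\partial_1\mu_c,\dots,\partial_d\mu_c$ of a probability density are linearly independent. For some $c$, they remain independent after we add the function $\tilde D:\nabla^2\mu_c-\nabla\cdot(\tilde f\mu_c)$. The determinant of these $d+1$ functions at suitable $d+1$ points is then nonzero. It is analytic in $c$ by Lemma 8(ii), so the pair fits $\mu_c$ only for a null set of shifts.

Consequently, as long as $\mathcal M_N\ne\mathcal M_\infty$, almost every additional shift lowers the dimension. After $d^2-1$ additional shifts, the two spaces agree. The set of exceptional tuples is the projection of a Borel subset of a Polish space, and is therefore Lebesgue measurable. By Fubini's theorem, it is null.

Finally, the independence of the $\partial_i\mu_k$ gives $\tilde c_k=\kappa c_k-b$. ∎

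### B.6 Proof of Corollary 7

Rescale the coordinates so that $D=I$. If the graph is not weakly connected, the coordinate projection onto one of its components satisfies (7).

Conversely, the independence assumption implies that the matrices $Jg(x)$ span $e_je_i^\top$ for every edge $i\to j$. A projection that satisfies (7) therefore obeys

$$
(\Pi e_j)e_i^\top=e_j(\Pi e_i)^\top .
$$

Thus $e_i$ and $e_j$ are eigenvectors of $\Pi$ with the same eigenvalue. If the graph is weakly connected, $\Pi$ is scalar, so the system does not split. Theorem 6 completes the proof. ∎
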